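# Superconvergence of near G-optimal designs on polynomial meshes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For polynomial regression of degree $n$, the optimal design of a polynomial mesh refined by a factor $m$ is known to lose $O(1/m)$ of G-efficiency, and $O(1/m^2)$ on special meshes. We ask how much is lost by the best design supported on the same mesh. Let the design space be a compact set defined by polynomial constraints with independent active gradients, and let $m$ exceed a threshold independent of $n$. We prove that the loss is then $O(\log n/(m^2n))$ for every polynomial mesh. On finite unions of full-dimensional sets of this kind, meshed piece by piece, it is $O(\log^2 n/(m^2n))$. The logarithm cannot be removed on the interval. On cubes and balls of dimension at least two, the worst-case order is exactly $1/(m^2n)$.

**2020 AMS subject classification:** 62K05, 41A17, 65D32.

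**Keywords:** near G-optimal designs, polynomial meshes, Christoffel polynomial, heat flow, Caratheodory-Tchakaloff compression.

## 1 Introduction

In this paper we study the cost of restricting a regression design to a polynomial mesh. We first fix the terminology.

Let $\mathbb P_n(K)$ be the space of real polynomials of degree at most $n$ on a compact set $K\subset\mathbb R^d$, and let $N=N_n(K)$ be its dimension. A finite set $X\subset K$ is *norming for degree $l$ with constant $c$* if
$$\|p\|_K\le c\,\|p\|_X,\qquad p\in\mathbb P_l(K),$$
in the sup-norms. A *polynomial mesh* is a sequence $\{X_l\}$ of such sets, with $c$ fixed and cardinality growing polynomially [6].

A *design* is a probability measure $\mu$ on $K$. Let $G_\mu$ be its Gram matrix in a fixed basis of $\mathbb P_n(K)$, and $\|\cdot\|_\mu$ the $L^2(\mu)$ norm. If $G_\mu$ is nonsingular and $\{p_j\}$ is a $\mu$-orthonormal basis, the Christoffel polynomial and the G-efficiency are
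$$k_\mu(x)=\sum_{j=1}^N p_j(x)^2=\max_{p\ne0}\frac{p(x)^2}{\|p\|_\mu^2},\qquad {\rm G_{eff}}(\mu)=\frac N{\|k_\mu\|_K}\le1 .$$
Singular designs have efficiency zero. By the Kiefer-Wolfowitz theorem [13], a design $\mu^*$ maximizing $\det G_\mu$ has efficiency 1, and $k_{\mu^*}=N$ on its support.

Bos, Piazzon and Vianello [4] proposed to use the optimal design $\mu^*(X)$ of a norming set $X$ for a degree of order $mn$. They proved that it loses $O(1/m)$ of G-efficiency on $K$, and $O(1/m^2)$ on Dubiner nets and mapped Chebyshev grids. These bounds do not depend on $n$.

However, $\mu^*(X)$ minimizes the maximum of $k_\mu$ over $X$, whereas efficiency involves the maximum over $K$. The loss due to the mesh itself is
$$E_n(X)=1-\max\{{\rm G_{eff}}(\nu):\ {\rm supp}\,\nu\subset X\}.$$
*For a fixed refinement factor $m$, does $E_n(X_{mn})$ tend to zero as the degree grows, and how fast?*

We show that $E_n(X_{mn})=O(\log n/(m^2n))$ for every polynomial mesh on a *transversal* set, once $m$ exceeds a threshold independent of $n$. This class, defined in Section 2, includes cubes, simplices, balls, spheres, tori and circular segments. Polygons and polyhedra meshed simplex by simplex are covered with one more logarithm. Section 4 gives lower bounds. In particular, on every transversal convex body there are meshes for which $\mu^*(X_{mn})$ loses a fixed multiple of $1/m^2$ in every degree. Changing only the weights then divides the loss by at least a constant times $n/\log n$.

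Besides [4], the closest earlier result is the positive quadrature theorem of Mhaskar, Narcowich and Ward [15], whose duality argument we borrow. It gives zero loss on fine subsets of the sphere, where surface measure is an optimal design. In general, optimal designs only converge weakly to the equilibrium measure [1], and discretizing that measure is not enough: on the interval its G-efficiency tends to $1/2$, cf. [12]. On the ball, cube and simplex it is optimal for a modified criterion [9]. The different problem of how few freely placed nodes allow asymptotically isometric sampling is studied in [11].

Our method needs no explicit knowledge of the optimal design or of the equilibrium measure. It rests on an estimate for the Gram determinant under a heat flow, to which we now turn.

## 2 Smoothing of designs by the heat flow

Write $\Phi(\mu)=\log\det G_\mu$. This function is concave and increasing in $\mu$, while $k_\mu(x)$ is convex in $\mu$. The arithmetic-geometric mean inequality gives
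$$\int k_\mu\,d\nu={\rm tr}(G_\mu^{-1}G_\nu)\ge N e^{(\Phi(\nu)-\Phi(\mu))/N}\ge N+\Phi(\nu)-\Phi(\mu).\tag1$$
In particular,
$${\rm G_{eff}}(\nu)\le {\rm D_{eff}}(\nu):=e^{(\Phi(\nu)-\Phi(\mu^*))/N}\le\frac1N\int k_{\mu^*}\,d\nu .\tag2$$

The first lemma is the power trick of [4], with Chebyshev polynomials $T_j$ in place of powers.

**Lemma 1** *Let $X\subset K$ be norming for degree $l$ with constant $c$, let $j\ge1$ be an integer, and let $\deg q\le l/j$. Then $\|q\|_K\le(1+(c-1)/j^2)\|q\|_X$. If $q\ge0$ on $X$, then $q\ge-(c-1)j^{-2}\|q\|_K$ on $K$.*

**Proof.** Normalize $\|q\|_X=1$. The norming inequality for $T_j\circ q$ and the convexity of $T_j$ on $[1,\infty)$ give $c\ge T_j(\|q\|_K)\ge1+j^2(\|q\|_K-1)$. For the second claim, apply the first to $q-\|q\|_X/2$. $\square$

Thus ${\rm G_{eff}}(\mu^*(X_{mn}))\ge(1+(c-1)/m^2)^{-2}$ for every mesh on every compact set. To gain in $n$ we need some geometry.

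We call a nonempty compact set *transversal* of dimension $\beta\ge1$ if it has the form
$$K_0=\{x\in\mathbb R^d:\ f_1=\dots=f_{d-\beta}=0,\ h_1\ge0,\dots,h_r\ge0\},$$
where the $f_j,h_j$ are polynomials, and at each point of $K_0$ those which vanish have linearly independent gradients. Its *double*
$$M=\{(x,t)\in\mathbb R^{d+r}:\ f_j(x)=0,\ t_j^2=h_j(x)\ \text{for all } j\}$$
is a compact smooth algebraic manifold of dimension $\beta$, without boundary. For the interval this is the substitution $x=\cos\theta$.

Let $\sigma$ be the normalized volume of $M$, and $\Gamma$ the group of sign changes of the $t_j$. We identify functions and measures on $K_0$ with $\Gamma$-invariant ones on $M$. An invariant polynomial of degree $l$ equals on $M$ a polynomial in $x$ of degree $O(l)$. Since 0 is a regular value of $t_j$ on $M$, we have $\sigma\{|t_j|\le u\}=O(u)$.

The Laplacian of $M$ is $\Delta=\sum Z^2$, where $Z$ runs over the tangential projections of the $d+r$ coordinate vectors [10, Theorem 3.1.4]. Let $J$ be the Gram determinant of the gradients of the equations of $M$. It is invariant and positive on $M$. Put
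$$W=JZ\ \text{ if $Z$ comes from some } x_j,\qquad W=Jt_jZ\ \text{ if $Z$ comes from } t_j .\tag3$$
Then $W$ is an invariant polynomial vector field. On functions of $x$ it therefore acts as a polynomial vector field of $\mathbb R^d$.

Until the end of Section 3 we assume $n\ge2$ and
$$K=K_1\cup\dots\cup K_s,\quad K_i\text{ transversal of dimension }\beta,\quad\text{with } s=1\text{ or }\beta=d.\tag4$$
We set $\Lambda=1+\log n$, with $\alpha=1$ if $s=1$ and $\alpha=2$ otherwise. Unless stated otherwise, constants $C$ depend only on the $K_i$ and their defining polynomials.

The Hilbert function $N_n(K)$ is eventually a polynomial of degree $\beta$, cf. [2, Section 2.8]. With $N_l=0$ for $l<0$, it follows that
$$N\asymp n^\beta,\qquad N_n-N_{n-l}\le Cl\,N/n .\tag5$$
On each double we shall use the kernel
$$\kappa(z,y)=n^\beta(1+n|z-y|)^{-\beta-3}.$$

**Lemma 2** *Let $M$ be the double of a piece $K_i$, let $z\in M$, and let $q$ be a polynomial in $x$ of degree at most $2n$.*

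*(i) For $\varrho\in\{1,2\}$ and every integer $L\ge1$,*
$$\Big(|q|+\frac{|Zq|}n+\frac{|Z^2q|}{n^2}\Big)^\varrho(z)\le C_L\,n^\beta\int\frac{|q(y)|^\varrho\,d\sigma(y)}{(1+n|z-y|)^{L}} .$$

*(ii) Suppose that $m\ge C$ and that $q\ge0$ on a norming set of $K_i$ for degree $mn$ with constant $c$. Then the negative part of $q$ satisfies*
$$q_-(z)\le \frac{C(c-1)}{m^2}\int\kappa(z,y)|q(y)|\,d\sigma(y).$$

**Proof.** On a compact smooth algebraic manifold, tangential derivatives satisfy $\|\nabla p\|_M\le C\deg(p)\|p\|_M$ [3]. Since $JZ$ has polynomial coefficients, this inequality can be iterated. It also shows that $|p|\ge\|p\|_M/2$ on a ball of radius $1/(C\deg p)$. For $\deg p=O(n)$ we thus have
$$\|Zp\|_M\le Cn\|p\|_M,\quad\|Z^2p\|_M\le Cn^2\|p\|_M,\quad\|p\|_M^\varrho\le Cn^\beta\int|p|^\varrho d\sigma.\tag6$$

Let $e(u)=(-1)^nT_{2n+1}(u)/((2n+1)u)$ and
$$\varphi_z(y)=\prod_{j=1}^{d+r}e\big((y_j-z_j)/{\rm diam}\,M\big)^L.$$
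This polynomial has degree $O(n)$, equals 1 at $z$, and is $O((1+n|z-y|)^{-L})$ on $M$. Applying (6) to $q\varphi_z$ and $\varphi_z$, and using the Leibniz rule, we get (i).

For (ii), take $L=\beta+3$ and $\psi(y)=\sum_{g\in\Gamma}\varphi_z(gy)^2$. Then $\psi(z)\ge1$, and $q\psi$ is a polynomial in $x$ of degree at most $Cn$, nonnegative on the norming set. Lemma 1 gives $q_-(z)\le C(c-1)m^{-2}\|q\psi\|_M$. We conclude by the last inequality in (6) and the invariance of $q$ and $\sigma$. $\square$

For a design $\omega$, let $\omega_i$ be its restriction to $K_i$. Let $\sigma_i$ be the normalized volume of the double of $K_i$, and put
$$w_i(y)=\int\kappa(z,y)\,d\omega_i(z).\tag7$$

The next lemma is the main step. Multiplication by a polynomial commutes with the projection onto $\mathbb P_n$ up to an operator of small rank, a fact familiar from orthogonal polynomial ensembles, cf. [5]. We use the analogous property of rational vector fields.

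**Lemma 3** *Suppose that $\omega_i\ge\gamma w_i\sigma_i$ and $\|k_\omega\|_K\le n^{2\beta+3}/\gamma$ for some $\gamma>0$. Then, with $C$ depending also on $\gamma$,*
$$\int\Delta k_\omega\,d\omega_i\ge-CnN\Lambda^\alpha .$$

**Proof.** Write $k=k_\omega$ and fix one field $Z$. It suffices to bound $\int Z^2k\,d\omega_i$ from below.

*Step 1: changing $Z$ near the boundary.* By Lemma 2(i), for $p\in\mathbb P_n(K)$,
$$\int\Big(\frac{|Zp|^2}{n^2}+\frac{|Z^2p|^2}{n^4}\Big)d\omega_i\le C\int p^2w_i\,d\sigma_i\le C\|p\|_\omega^2.\tag8$$
Since $w_i(z)\le(1+n|z-y|)^{\beta+3}w_i(y)$, the same lemma gives $p(z)^2w_i(z)\le Cn^\beta\|p\|_\omega^2$. Hence $kw_i\le CN$.

Put $\chi=1/n+\sum_j(1+n|t_j|/\Lambda)^{-2}$. Then $\int\chi\,d\sigma_i\le C\Lambda/n$ and $\chi(z)\le(1+n|z-y|)^2\chi(y)$. Lemma 2(i), with $q=k$, $\varrho=1$ and $L=\beta+5$, yields
$$\int\chi\,(|Z^2k|+n|Zk|)\,d\omega_i\le Cn^2\int\chi kw_i\,d\sigma_i\le CnN\Lambda .$$
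Suppose that $Y=aZ$ on the double, where $a$ is smooth and
$$|1-a^2|+|Za|/n\le C\chi.\tag9$$
As $Y^2=a^2Z^2+a(Za)Z$, we obtain
$$\Big|\int(Z^2k-Y^2k)\,d\omega_i\Big|\le CnN\Lambda.\tag{10}$$

*Step 2: a trace inequality.* The fields $Y$ chosen below act on functions on all of $K$. Let $\Pi$ be the orthogonal projection of $L^2(\omega)$ onto $\mathbb P_n(K)$, and consider the endomorphisms
$$A=\Pi Y,\qquad T=\Pi Y(I-\Pi)Y$$
of $\mathbb P_n(K)$. For an orthonormal basis $\{p_j\}$,
$$\frac12\int_K Y^2k\,d\omega=\sum_j\|Yp_j\|_\omega^2+{\rm tr}\,A^2+{\rm tr}\,T\ge{\rm tr}\,T,\tag{11}$$
because $\sum\|Yp_j\|_\omega^2\ge{\rm tr}\,A^*A\ge|{\rm tr}\,A^2|$.

Let $V=(P/Q)W$, where $P,Q$ are polynomials in $x$ of degree at most $l$, with $l\ge1$, and $Q$ has no zero on $K$. Then $V(Q^2p)=P(2p\,WQ+Q\,Wp)$. So $(I-\Pi)V$ vanishes identically on the subspace $Q^2\,\mathbb P_{n-Cl}(K)$. By (5),
$${\rm rank}\ \Pi Y(I-\Pi)V\le Cl\,N/n.\tag{12}$$

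*Step 3: the case $s=1$.* If $Z$ comes from some $x_j$, take $Y=Z=W/J$. Then $\|T\|\le Cn^2$ by (8), and (12) gives $|{\rm tr}\,T|\le CnN$.

If $Z$ comes from $t=t_j$, take $a=t/\sqrt{t^2+n^{-2}}$, which satisfies (9). With $v=\sqrt{u^2+n^{-2}}$,
$$Y=\frac2\pi\int_0^\infty V_u\,du,\qquad V_u=\frac t{t^2+v^2}\,Z=\frac{W}{J\,(h_j+v^2)} .$$
The function $t/(t^2+v^2)$ is $O(\min(v^{-1},v^{-2}))$, and its derivative is $O(n\min(v^{-1},v^{-2}))$. By (8), the operator
$$\Pi Y(I-\Pi)V_u=\Pi YV_u-A\Pi V_u$$
has norm at most $Cn^2\min(v^{-1},v^{-2})$. By (12) its rank is at most $CN/n$. Therefore
$$|{\rm tr}\,T|\le CnN\int_0^\infty\min(v^{-1},v^{-2})\,du\le CnN\Lambda .$$
Together with (10) and (11), this settles the case $s=1$.

*Step 4: the case $s>1$.* Now $\beta=d$, and $Y$ must be negligible outside $K_i$. Let $B$ be a large constant, and put
$$\delta=\Lambda/n^2,\qquad \Theta(h)=(1+e^{B\Lambda-h/\delta})^{-1},\qquad\Psi(h)=(h^2+\delta^2)^{-1/4}.$$
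Define
$$\rho_0=\frac{J}{J^2+n^{-2}}\prod_{l=1}^r\Theta(h_l),$$
with the extra factor $\Psi(h_j)$ if $Z$ comes from $t_j$. At each point of $K\setminus K_i$ some $h_l$ is negative, so $\rho_0$ and its gradient are $O(n^{4-B})$ there.

On the double, $\rho_0W=a_0Z$, and $a_0$ satisfies (9) because each of its factors does. For $J^2/(J^2+n^{-2})$ and $t(t^4+\delta^2)^{-1/4}$ this follows by differentiation. The factor $\Theta(t^2)$ has derivative $O(n)$ for $|t|\le\sqrt{2B}\,\Lambda/n$, where $\chi\ge1/C$. For larger $|t|$ it equals $1+O(n^{2-B})$ in the $C^1$ norm.

Next we approximate $\Theta$ and $\Psi$ by rational functions, in the spirit of Newman [17], on a fixed interval $\mathcal I$ containing all the sets $h_l(K)$. Both functions are holomorphic and $O(n)$ on
$$|{\rm Im}\,h|\le\tfrac12\delta+\tfrac12(|{\rm Re}\,h|-2B\Lambda\delta)_+,\qquad|{\rm Re}\,h|\le C.$$
Cut the boundary of this region into $O(\Lambda)$ arcs, each of diameter at most half its distance from $\mathcal I$. In Cauchy's formula, expand the kernel in a geometric series about a point of each arc, keep $C\Lambda$ terms, and take real parts. This gives rational functions of degree $O(\Lambda^2)$, without poles on $\mathcal I$, with $C^1(\mathcal I)$ error bounded by any prescribed power of $1/n$.

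Substituting them in $\rho_0$, we get a rational function $\rho$ of degree $O(\Lambda^2)$ with $\|\rho-\rho_0\|_{C^1(K)}\le Cn^{-B}$. Take $Y=\rho W$, so that (9) still holds.

The pieces are Lipschitz bodies, so Markov's inequality $\|\nabla p\|_K\le C\deg(p)^2\|p\|_K$ holds. Using also the assumed bound on $k$, we can fix $B$ so that
$$|Yp|+|Y^2p|\le C\|p\|_\omega,\qquad|Y^2k|\le C\qquad\text{on }K\setminus K_i .$$
With (8) this gives $\|T\|\le Cn^2$. By (12), $|{\rm tr}\,T|\le CnN\Lambda^2$, and we conclude by (10) and (11). $\square$

Let $H_\tau$ be the heat semigroup $e^{\tau\Delta}$ of the double of $K_i$, acting on measures. It commutes with $\Gamma$. Define a Markov operator $S_i$ which leaves the mass outside $K_i$ in place and replaces $\omega_i$ by
$$(1-n^{-3})\int_1^\infty H_{\tau/n^2}\,\omega_i\ \tfrac32\tau^{-5/2}d\tau+n^{-3}\omega(K_i)\,\sigma_i .$$

**Lemma 4** *Every design satisfies $S_i\omega\ge w_i\sigma_i/C$. If $\omega\ge\mu^*/2$ and $\omega\ge S_i\omega/(4s)$, then*
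$$\Phi(S_i\omega)\ge\Phi(\omega)-CN\Lambda^\alpha/n .$$

**Proof.** For $z,y$ in the same component and $|z-y|^2\le\tau\le C$, the heat kernel is at least $\tau^{-\beta/2}/C$, by the Gaussian lower bound, cf. [14]. In the definition of $S_i$, the range $1\le\tau/(1+n|z-y|)^2\le2$ therefore contributes at least $\kappa(z,y)/C$ to the kernel. For points in different components, the term $n^{-3}$ does so. This proves the first claim.

Let $\omega^\tau$ be $\omega$ with $\omega_i$ replaced by $H_\tau\omega_i$. Since $H_\tau$ is positive and commutes with $S_i$, we have $\omega^\tau\ge S_i\omega^\tau/(4s)$. So $\omega^\tau$ satisfies the first hypothesis of Lemma 3, uniformly in $\tau$ and $n$.

Moreover $\omega^\tau\ge n^{-3}\omega(K_i)\sigma_i/(4s)$. By $\omega\ge\mu^*/2$ and (6),
$$\|p\|_K^2\le2N\|p\|_\omega^2\le Cn^{2\beta+3}\|p\|_{\omega^\tau}^2,$$
which is the second hypothesis. Hence
$$\frac d{d\tau}\Phi(\omega^\tau)=\int\Delta k_{\omega^\tau}\,d\omega^\tau_i\ge-CnN\Lambda^\alpha .$$
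The probability density $\frac32\tau^{-5/2}$ on $[1,\infty)$ has mean 3. Monotonicity and concavity of $\Phi$ now give
$$\Phi(S_i\omega)\ge N\log(1-n^{-3})+\Phi(\omega)-3CN\Lambda^\alpha/n.\qquad\square$$

## 3 Superconvergent Tchakaloff designs

Suppose that a nearly optimal design has a large enough smooth part. Mixing a fraction of order $1/m^2$ of it into $\mu^*$ gives a design whose moments can be reproduced exactly on the mesh. The two small quantities then multiply.

We say that a finite set $X\subset K$ satisfies condition $({\rm N})$ if, for each $i$, the set $X\cap K_i$ is norming on $K_i$ for degree $mn$ with constant $c$. For $s=1$ this holds for the set $X_{mn}$ of any polynomial mesh. For $s>1$ it is the finite union construction used in [4].

**Lemma 5** *Let $\nu_1$ be a design with $\|k_{\nu_1}\|_K\le(1+\eta)N$, and let $w_i$ be given by (7) for $\omega=(\mu^*+\nu_1)/2$. Suppose that $\nu_1\ge\gamma w_i\sigma_i$ for all $i$, where $0<\gamma\le1$. If $X$ satisfies $({\rm N})$ and $m^2\ge Cc/\gamma$, then some design $\nu$ supported on at most $N_{2n}$ points of $X$ satisfies*
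$$\|k_\nu\|_K\le\Big(1+\frac{C(c-1)\eta}{\gamma m^2}\Big)N .$$

**Proof.** Let $\varepsilon=C_1(c-1)/(\gamma m^2)\le1$ and $\tilde\nu=(1-\varepsilon)\mu^*+\varepsilon\nu_1$. By convexity, $k_{\tilde\nu}\le(1+\varepsilon\eta)N$ on $K$.

Let $q\in\mathbb P_{2n}(K)$ be nonnegative on $X$. Since $\tilde\nu\le2\omega$, Lemma 2(ii) gives, for $C_1$ large enough,
$$\int q_-\,d\tilde\nu\le\frac{C(c-1)}{m^2}\sum_i\int|q|\,w_i\,d\sigma_i\le\frac\varepsilon2\int|q|\,d\nu_1\le\frac12\int|q|\,d\tilde\nu .$$
Hence $\int q\,d\tilde\nu\ge0$. By Farkas' lemma, some nonnegative measure $\nu$ on $X$ has the same moments as $\tilde\nu$ up to degree $2n$. By Caratheodory's theorem, it can be chosen with at most $N_{2n}$ atoms. It is a design, and $k_\nu=k_{\tilde\nu}$. $\square$

We can now prove the main result.

**Proposition 1** *Let $K$ be as in (4). There is a constant $C$, independent of $n$, $m$, $c$ and $X$, with the following property. If $n\ge2$, $m^2\ge Cc$ and $X$ satisfies $({\rm N})$, then some design $\nu$ supported on at most $N_{2n}$ points of $X$ has*
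$$1-{\rm G_{eff}}(\nu)\le C(c-1)\,\frac{\log^\alpha n}{m^2\,n}.\tag{13}$$
*Here $\alpha=1$ for a transversal set, and $\alpha=2$ for a finite union of full-dimensional transversal sets.*

**Proof.** Let $S=\frac1s\sum S_i$. Fix a finite set $X'\subset K$ which is norming for degree $2n$ with constant $1+1/n$. For a design $\lambda$ on $X'$, define the designs
$$\omega=\sum_{j\ge0}4^{-j}S^j\big(\tfrac12\mu^*+\tfrac14\lambda\big),\qquad\nu_1=\tfrac12\lambda+\tfrac12S\omega .$$
They are affine in $\lambda$, and
$$\omega=\tfrac12\mu^*+\tfrac14\lambda+\tfrac14S\omega=\tfrac12(\mu^*+\nu_1).$$
The design $\nu_1$ is nonsingular, since it dominates a positive multiple of some $\sigma_i$.

Following Nash [16], put $u_y=(k_{\nu_1}(y)-\int k_{\nu_1}d\lambda)_+$ for $y\in X'$. By Brouwer's theorem, the map $\lambda\mapsto(\lambda+u)/(1+\sum u_y)$ has a fixed point. There $u=(\sum u_y)\lambda$. But $u$ vanishes at some point of the support of $\lambda$, so $u=0$. For this $\lambda$, using (1),
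$$\|k_{\nu_1}\|_{X'}\le\int k_{\nu_1}d\lambda=2N-\int k_{\nu_1}\,d(S\omega)\le N+\Phi(\nu_1)-\Phi(S\omega).$$

Lemma 4 applies to $\omega$ for every $i$. By concavity and the optimality of $\mu^*$,
$$\Phi(S\omega)+CN\Lambda^\alpha/n\ge\Phi(\omega)\ge\tfrac12\Phi(\mu^*)+\tfrac12\Phi(\nu_1)\ge\Phi(\nu_1).$$
Consequently $\|k_{\nu_1}\|_K\le(1+C\Lambda^\alpha/n)N$. Finally, $\nu_1\ge S_i\omega/(2s)\ge w_i\sigma_i/C$, and Lemma 5 gives (13). $\square$

**Remark 1** Minimizing $\|k_\nu\|_K$ over the weights on $X$ is a convex problem. Every solution satisfies (13), and so does its Caratheodory-Tchakaloff compression as in [4]. The fixed point is needed only for the estimate.

**Remark 2** The design $\mu^*(X)$ maximizes $\Phi$ on $X$. By (2), its loss of *D-efficiency* therefore obeys the bound in (13). Proposition 3 below shows that its loss of G-efficiency need not.

On two standard domains the logarithm can be dropped.

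**Proposition 2** *If $K$ is a cube or a ball in $\mathbb R^d$, $d\ge2$, then Proposition 1 holds with $\alpha=0$.*

**Proof.** Take $h_j=1-x_j^2$ for the cube and $h_1=1-|x|^2$ for the ball. The double is then a flat torus or the sphere $S^d$. Choose a design $\lambda$ on $K$ maximizing $\Phi(\nu_1)$, where $\nu_1=(\lambda+\sigma)/2$. By first-order optimality, $k_{\nu_1}\le N':=\int k_{\nu_1}d\lambda$ on $K$, with equality on ${\rm supp}\,\lambda$.

For $z\in{\rm supp}\,\lambda$, the reproducing kernel of $\nu_1$ at $z$ has squared $L^2$ norm $N'$, and its sup-norm $N'$ is attained at $z$. By (6) it is at least $N'/2$ on a ball of radius $1/(Cn)$ about $z$. This ball thus has $\nu_1$-measure at most $4/N'\le4/N$. The same argument applies to $\mu^*$.

So $\omega=(\mu^*+\nu_1)/2$ gives mass $O(1/N)$ to every ball of radius $1/n$, and $w_1\le C$. In particular $\nu_1\ge w_1\sigma/C$. Using (1) twice and then Lemma 2(i),
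$$N'-N=N-\int k_{\nu_1}d\sigma\le\Phi(\nu_1)-\Phi(\sigma)\le\int(k_\sigma-N)\,d\nu_1\le C\int|k_\sigma-N|\,d\sigma .$$
By Lemma 5, it remains to show that the last integral is $O(n^{d-1})$.

On the cube, the product Chebyshev basis gives $k_\sigma-N=\sum F_I$, summed over the nonempty sets $I\subset\{1,\dots,d\}$, where
$$F_I=\sum_{j\in\{1,2,\dots\}^I,\ |j|\le n}\binom{n-|j|+d-|I|}{d-|I|}\prod_{i\in I}\cos2j_i\theta_i .$$
If $|I|\ge2$, Parseval's identity gives $\|F_I\|_\sigma\le Cn^{d-|I|/2}\le Cn^{d-1}$. If $|I|=1$, the coefficients $a_j=\binom{n-j+d-1}{d-1}$, continued by zero for $j>n$, form a convex sequence because $d\ge2$. So $a_0/2+F_I$ is a nonnegative combination of Fejér kernels, and $\int|F_I|\,d\sigma\le a_0\le Cn^{d-1}$.

On the ball, symmetrizing the reproducing kernel of $\mathbb P_n(S^d)$ gives
$$k_\sigma=\frac{N_n+N_{n-1}}2\Big(1+\frac{P(1-2t^2)}{P(1)}\Big),$$
where $P$ is the Jacobi polynomial $P_n^{(d/2,\,d/2-1)}$. By [18, Theorem 7.32.2], the last quotient is $O((1+n|t|)^{-(d+1)/2}+1/n)$. Its absolute value has integral $O(1/n)$ when $d\ge2$, and (5) completes the proof. $\square$

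## 4 Sharpness of the rates

The first lower bound matches Proposition 2. It also shows that the gain in $n$ can require weights different from those of $\mu^*(X)$.

**Proposition 3** *Let $K\subset\mathbb R^d$ be a convex body and $c>1$. There are $b>0$ and a polynomial mesh $\{X_l\}$ with constant $c$ such that, for all integers $m,n\ge1$,*
$$E_n(X_{mn})\ge\frac b{m^2n}.$$
*If $\partial K$ lies in an algebraic hypersurface, they can be chosen so that also*
$$1-{\rm G_{eff}}(\mu^*(X_{mn}))\ge\frac b{m^2}.$$

**Proof.** Assume that 0 is an interior point of $K$. By [6] and Lemma 1, $K$ has a polynomial mesh $\{X_l'\}$ with constant $\sqrt c$. For each degree $n\le l$, add to $X_l'$ the support of an optimal design with at most $N_{2n}$ atoms. Put $X_l=X'_l/(1+\delta)$, where $\delta=a/l^2$ and $a\in(0,1)$ is small.

Chebyshev's inequality on segments issuing from 0 gives, for $\deg p\le l$,
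$$\|p\|_K\le T_l(1+2\delta)\|p\|_{K/(1+\delta)}\le\cosh(2\sqrt a)\,\|p\|_{K/(1+\delta)} .$$
So $\{X_l\}$ has constant $c$ if $a$ is small enough.

Let $l=mn$. The degrees of the monomials in $\mathbb P_n$ sum to $dnN/(d+1)\ge nN/2$. Dilating a design on $X_l$ by $1+\delta$ gives a design on $K$, and raises $\Phi$ by at least $nN\log(1+\delta)$. By (2), every design on $X_l$ has G-efficiency at most $(1+\delta)^{-n}\le1-a/(2m^2n)$. This proves the first claim.

The set $X_l$ carries an optimal design of $K/(1+\delta)$, and the optimal Gram matrix is unique. So the Christoffel polynomial of $\mu^*(X_l)$ is $k_{\mu^*}((1+\delta)x)$. The operator $D=x\cdot\nabla$ preserves $\mathbb P_n$, whence
$$\int Dk_{\mu^*}\,d\mu^*=2\,{\rm tr}\,D\ge nN .$$
The integrand vanishes at interior support points, which are maxima of $k_{\mu^*}$.

The form $p\mapsto\int_{\partial K}p^2d\mu^*$ has eigenvalues in $[0,1]$, rank $O(n^{d-1})$ and trace $N\mu^*(\partial K)$. Thus $\mu^*(\partial K)\le C/n$, and some support point $x$ has $Dk_{\mu^*}(x)\ge n^2N/C$.

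The polynomial $u(\tau)=k_{\mu^*}(\tau x)$ is bounded by $N$ on $[0,1]$, hence by $CN$ on $[0,1+\delta]$. Markov's inequality gives $|u''|\le Cn^4N$ there. Therefore
$$u(1+\delta)\ge N(1+n^2\delta/C-Cn^4\delta^2).$$
Since $n^2\delta=a/m^2$, the second claim follows for small $a$. $\square$

On the interval the logarithm is present, already for the Chebyshev-Lobatto grids used in [4]. The grid below is norming for degree $mn$ with constant $\sqrt2$ [4, Lemma 1].

**Proposition 4** *Let $K=[-1,1]$ and $X=\{\cos(j\pi/(2mn)):0\le j\le2mn\}$. There are absolute constants $b>0$ and $n_0$ such that, for $n\ge n_0$ and odd $m\le n^{1/4}$,*
$$E_n(X)\ge b\,\frac{\log n}{m^2n}.$$

**Proof.** The optimal design has equal weights at the Legendre-Lobatto nodes [8]. Fejér's identity [7] and the asymptotic formula [18, Theorem 8.21.13] give, for $x=\cos\theta$ and $1/n\le\theta\le\pi/2$,
$$1-\frac{k_{\mu^*}(x)}N=\frac{(1-x^2)P_n'(x)^2}{n(n+1)}=\frac2{\pi n\sin\theta}\Big(\sin\big((n+\tfrac12)\theta-\tfrac\pi4\big)+O\big(\tfrac1{n\theta}\big)\Big)^2,$$
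where $P_n$ is the Legendre polynomial.

At $\theta=j\pi/(2mn)$, the argument of the sine is $(2j-m)\pi/(4m)+\theta/2$. As $m$ is odd, its distance from $\pi\mathbb Z$ is at least $\pi/(8m)$ when $\theta\le\pi/(4m)$. For large $n$ we get
$$1-k_{\mu^*}/N\ge1/(Cm^2n\theta)\quad\text{at grid points with }n^{-1/2}\le\theta\le\pi/(4m).\tag{14}$$

Let $\nu$ be a design on $X$. We may assume ${\rm G_{eff}}(\nu)\ge1/2$. We claim that $I_\tau=\{\tau\le\theta<2\tau\}$ has $\nu(I_\tau)\ge\tau/C$ whenever $n^{-1/2}\le\tau\le\pi/8$.

Let $F$ be the Jackson kernel of degree $2\lfloor n/2\rfloor$ with $F(0)=1$, so that $0\le F(u)\le C(1+n|u|)^{-4}$ for $|u|\le\pi$. Fill the middle third of $I_\tau$ with points $\theta_1,\dots,\theta_r$ at spacing $R/n$, where $R$ is a large constant. Thus $r\asymp n\tau$. Every
$$p=\sum_j a_j\big(F(\theta-\theta_j)+F(\theta+\theta_j)\big)\in\mathbb P_n(K)$$
has $\|p\|_K\ge\frac12\max|a_j|$, by diagonal dominance. Outside $I_\tau$,
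$$|p|\le C(n\tau)^{-3}\|p\|_K\le Cn^{-1}\|p\|_\nu .$$
So $\int_{I_\tau}p^2d\nu\ge\frac12\|p\|_\nu^2$ on a space of dimension $r$. It follows that $r/2\le\int_{I_\tau}k_\nu\,d\nu\le2N\nu(I_\tau)$, as claimed.

By (2), the loss of $\nu$ is at least $\int(1-k_{\mu^*}/N)\,d\nu$, and the integrand is nonnegative. By (14), each dyadic $\tau\in[n^{-1/2},\pi/(8m)]$ contributes at least $1/(Cm^2n)$. There are at least $(\log n)/C$ such values. $\square$

Finally, some assumption on $K$ is necessary.

**Proposition 5** *There are a compact set $K\subset\mathbb R$ and $b>0$ with the following property. For each $m\ge1$ and infinitely many $n$, some norming set $X$ for degree $mn$ with constant 2 has $E_n(X)\ge b/m^2$.*

**Proof.** Consider $A$ intervals $\{x_i+\varepsilon u:|u|\le1\}$ with fixed distinct centres, and fix $l$. By Hermite interpolation, a polynomial of degree less than $lA$ is freely determined by its first $l$ Taylor coefficients in $u$ at each centre. If these are bounded, the Taylor remainders are $O(\varepsilon)$. Hence, as $\varepsilon\to0$, the space $\mathbb P_{lA-1}$ tends to the space of piecewise polynomials in $u$ of degree less than $l$.

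Let $n=2A-1$, $\delta=(8m)^{-2}$ and $\rho=1/(1+\delta)$. Take first $l=2m$. Since $T_{2m}(1+\delta)<3/2$, the part $|u|\le\rho$ satisfies the norming inequality for degree $mn$ with constant $3/2$ when $\varepsilon$ is small.

Any design $\nu$ on this part gives mass at most $1/A$ to some interval. Taking $l=2$, we find $p_\pm\in\mathbb P_n$ which tend to $1\pm u/\rho^2$ on that interval and to 0 on the others. One of them has $\|p_\pm\|_\nu^2\le(1+\rho^{-2})/A+o(1)$. Evaluating it at $u=\pm1$ gives
$$\max k_\nu\ge A(1+\rho^{-2})-o(1)>(1+\delta)N$$
for small $\varepsilon$, uniformly in $\nu$.

Both conclusions persist, with norming constant 2, if the intervals are replaced by a sufficiently dense compact subset and $X$ is a sufficiently dense finite subset of its part $|u|\le\rho$.

Now iterate. At stage $j$, choose $\varepsilon$ to serve all $m\le j$. Then place the intervals of stage $j+1$ densely enough inside those of stage $j$. The intersection of all stages is the required set. $\square$

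## 5 Summary

On a transversal set, any polynomial mesh with a fixed, sufficiently large refinement factor $m$ supports Tchakaloff designs whose loss of G-efficiency is $O(\log n/(m^2n))$. This order is attained on the interval. On cubes and balls of dimension at least two, the worst case over meshes with a given constant $c>1$ has order $1/(m^2n)$. The optimal design of the mesh, by contrast, can lose a multiple of $1/m^2$ in every degree.

For polygons and polyhedra meshed simplex by simplex we have obtained $O(\log^2n/(m^2n))$, and we do not know whether the logarithms are needed there. The constants and the threshold for $m$ are not explicit, and the upper bound for arbitrary convex bodies is left open.
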